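# A Sharp Gain Threshold for Monotone Estimation of the Polarization Curve in the Adaptive PI Passivity-Based Control of a Fuel-Cell System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive PI passivity-based controller of Beltrán *et al.* fits a power law to the polarization curve of a fuel cell while the system operates. We ask what its estimator returns when the true curve is static and decreasing but is not a power law. Let $\gamma$ be the adaptation gain, $\lambda$ the filter pole and $[i_-,i_+]$ the range of the current, and set $g=\gamma\lambda\ln^2(i_+/i_-)$. For noise-free data and filters started at rest, we prove that the estimated curve stays decreasing, for all such cells and all current profiles, if and only if $g\le g^\star=2.5128\ldots$, the positive root of $e^{g/2}=1+g$. The estimate does not drift at any gain. Its worst excursion beyond the range of the local exponents of the cell, relative to the width of that range, lies between $\sqrt{1+g}/8-1$ and $\sqrt{1+g}/8$. We then give an explicit condition on the cell, independent of the PI gains, under which the unmodified controller regulates the voltage exactly and without excitation. This holds along every solution that stays in the current range with a bounded input and a nondegenerate current reference.

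## I. Introduction

A fuel cell (FC) delivers less voltage as more current is drawn from it, so it is connected to its load through a power converter. The steady-state relation between these two variables, the polarization curve, determines the current that the converter must draw. The curve moves with temperature and humidity, and several empirical formulas are used to describe it. All of them agree that it decreases.

For an FC feeding a boost converter, it is shown in [2] that this monotonicity lets the PI passivity-based controller (PI-PBC) of [3] stabilize a known equilibrium for all positive gains. A wrong equilibrium leaves a steady-state error, which is quantified in [4]. In [5], online estimators are derived for several models of the curve. One of them, for a power law, takes logarithms and removes the unknown coefficient with a washout filter. In [1], this regression is combined with a gradient algorithm, an immersion and invariance (I&I) estimator [6] and the PI-PBC. The resulting adaptive controller (API-PBC) is validated experimentally. Its analysis assumes that the cell is exactly a power law and that the regressor is not square integrable.

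A real cell is not a power law, and the mismatch enters the regression as a bounded disturbance. Such disturbances can make a gradient estimate drift without bound. The usual remedies are persistent excitation, projection, leakage and dead zones [7], and the API-PBC has none of them built in. For batch least squares more is known: by a theorem of Yitzhaki [8], the fitted slope is a weighted mean of the true slopes, with nonnegative weights. That theorem does not cover the gradient algorithm, which forgets at a rate set by the data.

In this work we ask whether the estimated curve inherits the monotonicity of the true one. The question matters because an increasing estimate can create closed-loop equilibria at a wrong voltage. Our contributions are the following.

- We find the exact gain threshold up to which the gradient estimate is a convex combination of its initial value and the local exponents of the cell, for every current profile in a given range.
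- We show that there is no drift at any gain, and we determine the worst relative excursion to within an additive constant.
- We deduce exact voltage regulation, along solutions that stay in the operating range, for cells whose local exponent varies by less than an explicit amount.

To our knowledge, the first two results are new for any gradient estimator of this form. It is well known that regulation tends to remove excitation [9], and that control objectives can be met without identification [10]. The third result establishes both facts for the API-PBC, with a cell outside its model class.

Section II describes the system and its equilibria. Section III contains the main results, Section IV evaluates them with the data of [1], and Section V concludes.

**Notation.** We write $(a)_+:=\max\{a,0\}$. A tilde denotes the deviation from the starred value. $\mathcal L_1$ and $\mathcal L_2$ are the integrable and square-integrable functions on $\mathbb R_+$. The letter $c$ denotes constants that do not depend on time.

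## II. System description and control

The averaged model of [1] is

$$
C_{fc}\dot x_1=i-x_2,\qquad L\dot x_2=x_1-rx_2-ux_3,\qquad C\dot x_3=-Gx_3+ux_2. \tag{1}
$$

Here $x_1$ and $i$ are the FC voltage and current, $x_2$ is the inductor current, $x_3$ is the output voltage and $1-u$ is the duty cycle. All parameters are positive constants. The resistance $r$ and the load conductance $G$ are unknown. The polarization curve is $x_1=V(i)$, and the setpoint is $x_3^\star>0$.

Let $E$ be the number given to the controller as the open-circuit voltage. It need not be correct. Fix a band $\mathcal I=[i_-,i_+]$ with $0<i_-<i_+$. Our standing assumptions are the following.

- **P1.** On $\mathcal I$, the function $V$ is $C^1$, with $V'<0$ and $0<V<E$.
- **P2.** The current $i(t)$ belongs to $\mathcal I$ on the time interval considered.

Define

$$
\sigma:=\ln i,\qquad f(\sigma):=\ln\big(E-V(e^\sigma)\big),\qquad \Delta:=\ln(i_+/i_-).
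$$

We call $f'=-iV'/(E-V)>0$ the *local exponent*, and we fix bounds $0<\mu\le f'\le\nu$ on the band. The power law $V=E-\theta_{s1}i^{\theta_{s2}}$ is the case $f'\equiv\theta_{s2}$.

### A. The adaptive PI-PBC

We recall the controller of [1], writing $\vartheta$ for its estimate of $\theta_{s2}$ and $z$ for its current reference. The signals $x$ and $i$ are measured without noise. With $p=d/dt$ and $\mathcal F=\lambda p/(p+\lambda)$, the curve estimator is

$$
\begin{aligned}
\phi&=\mathcal F\{\ln i\},& Y&=\mathcal F\{\ln(E-x_1)\},\\
\dot\vartheta&=\gamma\phi(Y-\phi\vartheta),& \hat\theta_{s1}&=(E-x_1)\,i^{-\vartheta}.
\end{aligned}\tag{2}
$$

As in [5, Lemma 5], the filters start at rest, that is, $\phi(0)=Y(0)=0$. The estimated curve $\xi\mapsto E-\hat\theta_{s1}\xi^\vartheta$ is strictly decreasing exactly when $\vartheta>0$.

The I&I estimator is

$$
\begin{aligned}
\hat r&=\xi_1-\tfrac12k_1Lx_2^2,&\dot\xi_1&=k_1x_2(x_1-\hat rx_2-ux_3),\\
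\hat G&=\xi_2-\tfrac12k_2Cx_3^2,&\dot\xi_2&=k_2x_3(ux_2-\hat Gx_3).
\end{aligned}
$$

By (1), its error $e_r:=(\hat r-r,\hat G-G)^\top$ obeys

$$
\dot e_r=-\operatorname{diag}(k_1x_2^2,\,k_2x_3^2)\,e_r. \tag{3}
$$

We take $\hat r(0),\hat G(0)>0$, so both estimates stay in compact subsets of $(0,\infty)$. The control law is

$$
u=-K_P\hat y-K_Ix_c,\qquad \dot x_c=\hat y:=zx_3-x_3^\star x_2, \tag{4}
$$

where $z>0$ is the low-current root of the estimated power balance:

$$
P(z):=\hat rz^2+\hat G(x_3^\star)^2-z\big(E-\hat\theta_{s1}z^\vartheta\big)=0,\qquad P'(z)<0. \tag{5}
$$

All gains are positive. As in [1], the input is not saturated in the analysis.

With $\zeta:=\ln z$, condition (5) becomes

$$
\hat\Lambda(\zeta)=f(\sigma)+\vartheta(\zeta-\sigma),\qquad \hat\Lambda'(\zeta)>\vartheta, \tag{6}
$$

where $\hat\Lambda(\zeta):=\ln\big(E-\hat re^\zeta-\hat G(x_3^\star)^2e^{-\zeta}\big)$. This function is strictly concave and tends to $-\infty$ at the ends of its domain. Hence $z$ is unique whenever it exists. We write $\Lambda$ for $\hat\Lambda$ when $e_r=0$.

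Solving the filter equations gives the following.

**Fact 1.** Let $\pi_t$ be the probability measure that gives mass $e^{-\lambda t}$ to $\sigma(0)$ and mass $\lambda e^{-\lambda(t-t')}dt'$ to $\sigma(t')$, for $0<t'\le t$. Then

$$
\phi(t)=\lambda\!\int[\sigma(t)-\xi]\,d\pi_t(\xi),\qquad Y(t)=\lambda\!\int[f(\sigma(t))-f(\xi)]\,d\pi_t(\xi).
$$

### B. Closed-loop equilibrium points

At an equilibrium $\phi=0$, so $\vartheta$ may rest at any value. Its sign decides whether the voltage is guaranteed to be correct.

**Lemma 1.** Every closed-loop equilibrium with $i\in\mathcal I$ and $\vartheta\ge0$ has $x_3=x_3^\star$. On the other hand, let $\vartheta<0$ and $i\in\mathcal I$ satisfy $V(i)>ri$ and $(1-\vartheta)(E-V(i))<E$. Then, for some load $G>0$, there is an equilibrium with these values of $\vartheta$ and $i$ at which $x_3>x_3^\star$.

*Proof.* At an equilibrium, $x_2=i$ and $x_3=x_3^\star i/z$. Both are positive, so $e_r=0$ by (3). Let

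$$
\chi(\xi):=\big(E-\hat\theta_{s1}\xi^\vartheta-r\xi\big)/\xi .
$$

The estimated curve passes through $(i,V(i))$, so the power balance of (1) reads $i^2\chi(i)=Gx_3^2$. Also, $P(\xi)=G(x_3^\star)^2-\xi^2\chi(\xi)$. The remaining equilibrium equations are therefore

$$
\chi(i)=\chi(z)=G(x_3^\star)^2/z^2,\qquad u=-K_Ix_c=Gx_3/i. \tag{7}
$$

If $\vartheta\ge0$, then $\chi$ is strictly decreasing on the interval where it is positive. Hence $z=i$ and $x_3=x_3^\star$.

In the second case, $\chi(0^+)=-\infty$ and $\chi(i)>0$. The function $\xi^2\chi'(\xi)=(1-\vartheta)\hat\theta_{s1}\xi^\vartheta-E$ is strictly decreasing, and it is negative at $i$. So some $z<i$ has $\chi(z)=\chi(i)$ and $\chi'(z)>0$, which gives $P'(z)<0$. Define $G$ and $u$ by (7). ∎

## III. Main result

### A. Estimation of the exponent

In this subsection the current is an arbitrary piecewise continuous signal in $\mathcal I$. The bounds thus hold under any controller and any load variation. Set

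$$
g:=\gamma\lambda\Delta^2,\qquad W(t):=\exp\Big(-\gamma\int_0^t\phi^2\Big),
$$

and let $g^\star=2.5128\ldots$ be the positive root of $e^{g/2}=1+g$.

**Proposition 1 (Parameter estimator).** For every cell and current satisfying P1 and P2,

$$
\begin{aligned}
\vartheta(t)&\ge\mu+W(t)\,[\vartheta(0)-\mu]-\Omega(g)(\nu-\mu),\\
\vartheta(t)&\le\nu+W(t)\,[\vartheta(0)-\nu]+\Omega(g)(\nu-\mu).
\end{aligned}\tag{8}
$$

For $\mu<\nu$, the smallest valid constant $\Omega(g)\ge0$ depends only on $g$, and it has the following properties.

- **E1.** $\Omega(g)=0$ if and only if $g\le g^\star$.
- **E2.** $\tfrac18\sqrt{1+g}-1\le\Omega(g)\le\tfrac18\sqrt{1+g}$ for all $g>0$.

*Proof.* **Step 1: normalization.** Measure time in units of $1/\lambda$. Put $s:=(\sigma-\ln i_-)/\Delta\in[0,1]$ and $F(s):=f(\sigma)/\Delta$, so that $F'=f'$. Then (2) becomes

$$
\dot m=v:=s-m,\qquad \dot q=F(s)-q,\qquad \dot\vartheta=gv\,[F(s)-q-v\vartheta], \tag{9}
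$$

with $m(0)=s(0)$ and $q(0)=F(s(0))$. By Fact 1, $m$ and $q$ are the means of $s$ and $F(s)$ under the same probability measure.

Define $\Omega(g)$ as the supremum of $-\vartheta(t)$ over all $t$, all inputs $s$, and all $F$ with $0\le F'\le1$, for $\vartheta(0)=0$. On bounded time intervals, $\vartheta$ depends continuously on $F$ in the uniform norm, and on $s$ in the $\mathcal L_1$ norm when $s(0)$ is fixed. The supremum is therefore the same for $C^1$ and for Lipschitz $F$, and the same for smooth and for piecewise continuous $s$.

System (9) is linear in the pair $(F,\vartheta(0))$, and the pair $(\mu s,\mu)$ gives $\vartheta\equiv\mu$. Hence

$$
\vartheta=\mu+W[\vartheta(0)-\mu]+(\nu-\mu)\vartheta_0,
$$

where $\vartheta_0$ is the response to $(F-\mu s)/(\nu-\mu)$ from a zero initial value. The last term is absent if $\mu=\nu$. This gives the first bound in (8) and its optimality. The function $\nu s-F$ gives the second bound in the same way.

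**Step 2: $\Omega(g)=0$ for $g\le g^\star$.** Write $F(s)=F(0)+\int_0^1F'(a)\mathbf 1_{\{s>a\}}\,da$. For $\vartheta(0)=0$, linearity gives

$$
\vartheta(t)=\int_0^1F'(a)\,\omega_a(t)\,da,
$$

where, with $H:=\mathbf 1_{\{s>a\}}$, the weight $\omega=\omega_a$ solves

$$
\dot q=H-q,\qquad \dot\omega=gv(H-q)-gv^2\omega,\qquad q(0)=H(0),\quad\omega(0)=0. \tag{10}
$$

Here $0\le q\le1$. It suffices to prove $\omega\ge0$ for each $a\in(0,1)$. Let $h:=m-a$ and

$$
B(h):=\frac{e^{gh^2/2}-1}{h},\qquad
b:=\begin{cases}(1-q)B(h),&h\ge0,\\ qB(-h),&h\le0,\end{cases}
$$

with $B(0):=0$. We will show that $\omega\ge b$. The function $b$ is nonnegative and Lipschitz in time, and $b(0)=0$. Moreover,

$$
\frac{d}{dt}(\omega-b)=-gv^2(\omega-b)+N,\qquad N:=gv(H-q)-gv^2b-\dot b .
$$

So it is enough to prove that $N\ge0$ almost everywhere.

Almost everywhere on the set $\{h=0\}$ we have $v=\dot h=0$ and $\dot b=0$, so $N=0$ there. Replacing each of $s,a,m,H,q$ by one minus itself leaves $b$ and $N$ unchanged and reverses the sign of $h$. It also preserves the implications $H=1\Rightarrow s\ge a$ and $H=0\Rightarrow s\le a$, which are the only properties of $H$ that we use. We may therefore assume $h>0$. Note that

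$$
B'=g+ghB-B/h. \tag{11}
$$

*Case $H=1$.* Here $\dot b=(1-q)(B'v-B)$, and (11) gives

$$
N=(1-q)\,B\,(1+v/h)(1-ghv).
$$

Since $h+v=s-a\in[0,1]$, we have $1+v/h\ge0$ and $hv\le(h+v)^2/4\le1/4$. As $g^\star<4$, it follows that $N\ge0$.

*Case $H=0$.* Put $\eta:=a-s\ge0$ and $n:=-v=h+\eta\le m$. Now $\dot b=qB-(1-q)nB'$. With $\psi:=g-B/h$, equation (11) gives

$$
N=\psi\,[qh+(1-q)n]+g\eta\,[q-(1-q)nB].
$$

Since $gh^2\le g^\star$, we have $e^{gh^2/2}-1\le gh^2$. Thus $\psi\ge0$, that is, $B\le gh$. Averaging the inequality $s\le a+(1-a)H$ over the past gives $h\le(1-a)q$, which is equivalent to $(1-q)h\le q(1-m)$. Therefore

$$
(1-q)nB\le gm(1-q)h\le gm(1-m)\,q\le q,
$$

and again $N\ge0$.

**Step 3: $\Omega(g)>0$ for $g>g^\star$.** Let $\epsilon>0$ be small and $F(s)=(s-1+\epsilon)_+$. Start from $s(0)=0$, apply $s=1$ until $m=\epsilon$, and then hold $s=1-\epsilon$. Along this input $\vartheta=\epsilon\omega$, where $\omega$ solves (10) with $a=1-\epsilon$.

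In the first phase $q=m$ and $\dot\omega=gv^2(1-\omega)\le g\dot m$. So $\omega\le g\epsilon$ at the switching time. Reset the clock there and put $n:=1-2\epsilon$. Then $v=ne^{-t}$ and $H-q=-\epsilon e^{-t}$, so $\dot\omega=-gv^2(\omega+\epsilon/n)$. Hence

$$
\omega(\infty)\le\frac{\epsilon}{n}\Big[(1+gn)e^{-gn^2/2}-1\Big].
$$

For small $\epsilon$ this is negative, because $1+g<e^{g/2}$. This proves E1.

**Step 4: the upper bound in E2.** Return to (9), with $F\in C^1$, $0\le F'\le1$ and $\vartheta(0)=0$. Let $j:=F(m)-q$. For $\xi\in[0,1]$,

$$
-m(1-\xi)\le-(m-\xi)_+\le F(\xi)-F(m)\le(\xi-m)_+\le(1-m)\xi .
$$

Averaging over the past values $\xi$ of $s$ gives $|j|\le m(1-m)\le1/4$.

Write $F(s)-F(m)=\alpha_1v$ and $F'(m)=\alpha_2$, with $\alpha_1,\alpha_2\in[0,1]$. With $A:=-\vartheta$,

$$
\frac{dj}{dt}=(\alpha_2-\alpha_1)v-j,\qquad \dot A=-gvj-gv^2(A+\alpha_1). \tag{12}
$$

The function $U:=A^2+gj^2/4$ then satisfies

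$$
\dot U=-\frac g2\Big[j^2+(4A+\alpha_1-\alpha_2)\,vj+4A(A+\alpha_1)\,v^2\Big].
$$

The discriminant of this quadratic form is $(\alpha_1-\alpha_2)^2-8A(\alpha_1+\alpha_2)$, which is nonpositive for $A\ge1/8$. So $U$ does not increase on any interval where $A>1/8$. At the left endpoint of a maximal such interval, $U\le(1+g)/64$. Therefore $A\le\sqrt{1+g}/8$ at all times.

**Step 5: the lower bound in E2.** Take $F(s)=(s-\frac12)_+$. Start from $s(0)=0$ and apply $s=1$ until $m=\frac12$. In this phase $q=m/2$ and $\dot\vartheta=gv^2(\frac12-\vartheta)$. At its end, $j=-\frac14$ and $Z:=1+A\ge\frac12$.

Reset the clock. As long as $s,m\ge\frac12$, equations (12) hold with $\alpha_1=\alpha_2=1$. They give $j=-e^{-t}/4$ and $\dot Z=gv(|j|-vZ)$. Choose $s=m+|j|/(2Z)$. Then $\frac{d}{dt}Z^2=gj^2/2$, so $Z$ increases and $0<v\le e^{-t}/4$. It follows that $\frac12\le m\le s\le\frac34$, so this input is allowed. Finally, $Z(\infty)^2\ge\frac14+\frac g{64}$, whence $\Omega(g)\ge\frac18\sqrt{16+g}-1$. ∎

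**Corollary 1.** Fix $\mathcal I$, the gains and $\vartheta(0)>0$. The estimated curve is strictly decreasing at all times, for every cell satisfying P1 and every smooth current in $\mathcal I$, if and only if

$$
\gamma\lambda\ln^2(i_+/i_-)\le g^\star .
$$

*Proof.* If $g\le g^\star$, then (8) gives $\vartheta\ge\min\{\mu,\vartheta(0)\}>0$. Otherwise, take $\mu=\vartheta(0)$ and $\nu>\mu+\mu/\Omega(g)$. By the optimality of (8), some $f$ and some smooth current give $\vartheta(t)<0$. Subtracting a constant from $f$ does not change $\vartheta$ and ensures $V>0$. ∎

The extremal case in Step 3 has a physical reading. It is a current step that briefly overshoots into a steep part of the curve, such as the concentration-loss knee. The necessity statement ranges over all current profiles, and we do not claim that a given closed loop generates the extremal one.

**Remark 1.** The absence of drift depends on the filter. Suppose that $\mathcal F$ is replaced by $\mathcal F/(1+Tp)$ with $T>0$. Then, for every nonaffine $f$ and every $\gamma>0$, no lower bound on $\vartheta$ holds for all currents.

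To see this, note that the convex hull of the graph of $f$ contains a segment of any prescribed slope $-K$. If the pair of filter inputs oscillated sinusoidally along that segment, $Y+K\phi$ would decay exponentially and $\vartheta$ would tend to $-K$. The new filter is strictly proper. Fast switching among three points of the graph therefore reproduces this response, to any accuracy, on any bounded time interval.

**Remark 2.** The restriction on the band disappears if $\gamma$ is replaced by the least-squares gain $\Gamma>0$, with $\dot\Gamma=\beta\Gamma-\Gamma^2\phi^2$ and $0\le\beta\le\lambda$. Let $R$ be the covariance of $\sigma$ and $f(\sigma)-\mu\sigma$ under $\pi_t$. It is nonnegative by monotonicity, and $R(0)=0$. Differentiation gives

$$
\frac d{dt}\Big[e^{\beta t}\,\frac{\vartheta-\mu}{\Gamma}\Big]=e^{\beta t}\phi(Y-\mu\phi)=\lambda\frac d{dt}\big[e^{\beta t}R\big]+\lambda(\lambda-\beta)e^{\beta t}R .
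$$

So $\vartheta(0)\ge\mu$ implies $\vartheta\ge\mu$, and likewise for the upper bound $\nu$. This identity is a continuous-time form of Welford's recursion [11], and the positivity it expresses is of Zames–Falb type [12]. For $\beta=\lambda$ one recovers the setting of [8].

### B. The adaptive PI-PBC with a monotone cell

We call a closed-loop solution *admissible* if it is defined for all $t\ge0$, satisfies P2, has bounded $u$, and satisfies $\inf_t[\hat\Lambda'(\zeta)-\vartheta]>0$. The input is bounded whenever the duty cycle stays in $(0,1)$. The last condition says that the root in (5) stays uniformly simple.

Let $x_2^\star\in(i_-,i_+)$ solve the true power balance $iV(i)-ri^2=G(x_3^\star)^2$. Put

$$
i^\star=x_2^\star,\quad \sigma^\star=\ln x_2^\star,\quad x_1^\star=V(x_2^\star),\quad u^\star=Gx_3^\star/x_2^\star,\quad x_c^\star=-u^\star/K_I .
$$

Then $\Lambda(\sigma^\star)=f(\sigma^\star)$. Let $\rho>0$ be a lower bound for $|V'|$ on $\mathcal I$, and let $\tau:=\rho C_{fc}$. The next assumption limits the variation of the local exponent. It does not involve $K_P$, $K_I$, $k_1$ or $k_2$.

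**Assumption 1.** Such an $x_2^\star$ exists, and there are $d>(1+\Omega(g))(\nu-\mu)$ and $\kappa>0$ with the following properties. The point $\sigma^\star+\kappa\Delta$ lies in the domain of $\Lambda$, and

$$
\Lambda'(\sigma^\star+\kappa\Delta)\ge\mu+d+d/\kappa. \tag{13}
$$

Moreover, with $k:=\kappa e^{\kappa\Delta}x_2^\star/i_-$,

$$
M:=\begin{bmatrix}\rho(1-k)-\dfrac{(ku^\star)^2}{4G}&-k\Big(\dfrac r2+\dfrac L\tau+L\lambda g\Big)\\[2mm] -k\Big(\dfrac r2+\dfrac L\tau+L\lambda g\Big)&r-\dfrac{kL}{\tau}\end{bmatrix}>0. \tag{14}
$$

**Proposition 2 (Adaptive PI-PBC).** Consider the closed loop (1)–(5) under P1, with any positive $K_P,K_I,k_1,k_2$. Suppose that $\min\{\mu,\vartheta(0)\}\ge\Omega(g)(\nu-\mu)$. For $g\le g^\star$, this only requires $\vartheta(0)\ge0$.

1. On every admissible solution with $\phi\in\mathcal L_2$, we have $x_3(t)\to x_3^\star$.
2. Under Assumption 1, every admissible solution has $\phi\in\mathcal L_2$, and hence $x_3(t)\to x_3^\star$.
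3. Under Assumption 1, suppose that $\vartheta(0)\in[\mu,\nu]$ and that $(\tilde x,\tilde x_c,e_r)(0)$ is sufficiently small. Then the solution is admissible and $x(t)\to x^\star$.

*Proof.* **Step 1: bounds.** Consider an admissible solution. We have $0<x_1<E$ and

$$
\tfrac12\tfrac d{dt}(Lx_2^2+Cx_3^2)=x_1x_2-rx_2^2-Gx_3^2,
$$

so $x$ is bounded. By Proposition 1, $\vartheta$ is bounded and nonnegative. By (5), $\hat G(x_3^\star)^2/E<z<E/\hat r$. Since $u$ is bounded, so are $x_c$ and $\dot x$.

From (1) and (4),

$$
\int_0^tx_2\ge i_-t-c,\qquad \int_0^tzx_3\ge x_3^\star i_-t-c .
$$

By the Cauchy–Schwarz inequality, $\int_0^tx_2^2$ and $\int_0^tx_3^2$ grow at least linearly. Hence $e_r\to0$ exponentially, by (3). Differentiating (6) gives

$$
[\hat\Lambda'(\zeta)-\vartheta]\,\dot\zeta=[f'(\sigma)-\vartheta]\,\dot\sigma+(\zeta-\sigma)\dot\vartheta+O(|e_r|). \tag{15}
$$

The signal $\dot\sigma=(x_2-i)/(C_{fc}\,i\,|V'(i)|)$ is bounded and uniformly continuous, and $\dot\vartheta$ is bounded by Fact 1. So $\dot z$ is bounded.

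**Step 2: claim 1.** Let $\phi\in\mathcal L_2$. The derivative $\dot\phi=\lambda(\dot\sigma-\phi)$ is bounded and uniformly continuous. Barbalat's lemma [13, Lemma 8.2] states that a uniformly continuous function with a convergent integral tends to zero. It gives first $\phi\to0$ and then $\dot\phi\to0$. Thus $\dot\sigma\to0$ and $\dot\vartheta\to0$, and (15) gives $\dot z\to0$.

Let $t_n\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the shifts $(x,x_c,z,\vartheta)(t_n+\cdot)$ converges locally uniformly. The limit is a solution of (1), (4) and (5) with $e_r=0$, and it is bounded on $\mathbb R$. In this limit $x_1$, $x_2=i$, $z$ and $\vartheta$ are constant. Therefore

$$
\tfrac C2\tfrac d{dt}x_3^2=(x_1-ri)\,i-Gx_3^2 .
$$

Boundedness on $\mathbb R$ forces $x_3$ to be constant. Then $\hat y$ is constant, and it vanishes because $x_c$ is bounded. The limit is thus an equilibrium with $\vartheta\ge0$, and Lemma 1 gives $x_3=x_3^\star$. Since the sequence $t_n$ was arbitrary, claim 1 follows.

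**Step 3: the reference error.** Let Assumption 1 hold. Condition (14) implies $\kappa\le k<1$. Set $\Theta:=[\nu-d,\mu+d]$. Its interior contains $[\mu-\Omega(g)(\nu-\mu),\,\nu+\Omega(g)(\nu-\mu)]$. Consider times at which $\vartheta\in\Theta$. Then $|f'-\vartheta|\le d$ on the whole band, and Fact 1 gives

$$
|\dot\vartheta|\le\gamma(\lambda\Delta)(\lambda d\Delta)=\lambda gd .
$$

Suppose first that $e_r=0$. The equation in (6) can be written as

$$
\Lambda(\zeta)-\Lambda(\sigma^\star)-\vartheta(\zeta-\sigma^\star)=f(\sigma)-f(\sigma^\star)-\vartheta\tilde\sigma .
$$

The right side has modulus at most $d|\tilde\sigma|\le d\Delta$. The left side vanishes at $\sigma^\star$ and tends to $-\infty$ at the left end of its domain. By (13) and concavity, its slope is at least $d/\kappa$ for $\zeta\le\sigma^\star+\kappa\Delta$. So the root exists, and

$$
|\zeta-\sigma^\star|\le\kappa|\tilde\sigma|,\qquad \Lambda'(\zeta)-\vartheta\ge d/\kappa .
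$$

Then (15) gives $|\dot\zeta|\le\kappa(|\dot\sigma|+2\lambda g|\tilde\sigma|)$. Let $\delta:=z-x_2^\star$. Using $z\le x_2^\star e^{\kappa\Delta}$, $|\tilde\sigma|\le|\tilde i|/i_-$ and $|\dot\sigma|\le|x_2-i|/(\tau i_-)$, we obtain

$$
|\delta|\le k|\tilde i|,\qquad |\dot\delta|\le k\big(|x_2-i|/\tau+2\lambda g|\tilde i|\big). \tag{16}
$$

By the implicit function theorem, the root is a smooth function of $(\sigma,f(\sigma),\vartheta,e_r)$ near the compact set just considered. Also, $|\dot e_r|\le c|e_r|$ when $x$ is bounded. Hence, for small $e_r$ and bounded $x$, the root exists and is uniformly simple, and (16) holds with $c|e_r|$ added to each right side.

**Step 4: dissipation.** Put $e_2:=x_2-z$. Then $\hat y=z\tilde x_3-x_3^\star e_2$, and

$$
\begin{aligned}
C_{fc}\dot{\tilde x}_1&=\tilde i-e_2-\delta,\\
L\dot e_2&=\tilde x_1-r(e_2+\delta)-u\tilde x_3-\tilde ux_3^\star-L\dot\delta,\\
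C\dot{\tilde x}_3&=-G\tilde x_3+ue_2+\tilde uz+u^\star\delta .
\end{aligned}
$$

We use the Lyapunov function of [1]–[3], with the inductor term centered at the moving reference:

$$
S:=\tfrac12\big(C_{fc}\tilde x_1^2+Le_2^2+C\tilde x_3^2+K_I\tilde x_c^2\big).
$$

Since $\tilde u=-K_P\hat y-K_I\tilde x_c$,

$$
\dot S=\tilde x_1(\tilde i-\delta)-re_2^2-e_2(r\delta+L\dot\delta)-G\tilde x_3^2+u^\star\delta\tilde x_3-K_P\hat y^2 .
$$

Up to terms of order $|e_r|$, monotonicity of $V$ and (16) give

$$
\begin{aligned}
\tilde x_1(\tilde i-\delta)&\le-\rho(1-k)\tilde i^2,\\
u^\star\delta\tilde x_3-G\tilde x_3^2&\le(ku^\star)^2\tilde i^2/(4G),\\
|x_2-i|&\le|e_2|+2|\tilde i| .
\end{aligned}
$$

Consequently, for $\vartheta\in\Theta$, small $e_r$ and bounded $x$,

$$
\dot S\le-\begin{bmatrix}|\tilde i|&|e_2|\end{bmatrix}M\begin{bmatrix}|\tilde i|\\|e_2|\end{bmatrix}+c|e_r|. \tag{17}
$$

**Step 5: claims 2 and 3.** Suppose that an admissible solution has $\phi\notin\mathcal L_2$. Then $W\to0$, and by (8) the estimate $\vartheta$ eventually stays in $\Theta$. So (17) holds for all large $t$. Since $|e_r|\in\mathcal L_1$, we get $\tilde i\in\mathcal L_2$, and hence $\tilde\sigma\in\mathcal L_2$. The filter $\mathcal F$ is stable and annihilates constants, so $\phi\in\mathcal L_2$. This contradiction proves claim 2.

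For claim 3, choose $\varepsilon>0$ so that the conditions $\vartheta\in\Theta$, $S\le\varepsilon$ and $|e_r|\le\varepsilon$ imply the conclusions of Step 3, together with

$$
i\in(i_-,i_+),\qquad x_2\ge x_2^\star/2,\qquad x_3\ge x_3^\star/2 .
$$

While these conditions hold, (8) keeps $\vartheta$ in the interior of $\Theta$, and $|e_r|$ decreases at a fixed exponential rate. Then (17) gives $S(t)\le S(0)+c|e_r(0)|$, which is less than $\varepsilon$ for small initial errors. The conditions therefore hold for all time, and the solution is admissible. By (17) and Barbalat's lemma, $\tilde i\to0$ and $e_2\to0$. Together with (16) and claim 2, this gives $x\to x^\star$. ∎

The operating point is on the *low-current branch* if $iV(i)-ri^2$ has a positive derivative at $x_2^\star$. Equivalently, $\Lambda'(\sigma^\star)>f'(\sigma^\star)$.

**Corollary 2.** Let $x_2^\star\in(i_-,i_+)$ be on the low-current branch.

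1. Every cell satisfying P1 satisfies Assumption 1 on a sufficiently narrow band around $x_2^\star$.
2. Suppose that $V=E-\theta_{s1}i^{\theta_{s2}}$ and $\vartheta(0)\ge0$. Then, for all gains, every admissible solution has $\phi\in\mathcal L_2$ and $x_3\to x_3^\star$. The estimate $\vartheta$ converges to $\theta_{s2}$ only if $\vartheta(0)=\theta_{s2}$.

*Proof.* Let $\mu$ and $\nu$ be the extreme values of $f'$, and take $d=\kappa^2$. For small $\kappa$, conditions (13) and (14) hold on $\mathcal I$ and on every smaller band around $x_2^\star$. The inequality $d>(1+\Omega(g))(\nu-\mu)$ holds on a narrow band by continuity of $f'$. For a power law it holds on $\mathcal I$ itself, because $\mu=\nu$. In that case Proposition 2 applies, and $\vartheta-\theta_{s2}=W[\vartheta(0)-\theta_{s2}]$ with $W(\infty)>0$. ∎

Thus, for a power-law cell with constant load and setpoint, the hypothesis $\phi\notin\mathcal L_2$ of [1, Assumption 2] fails on every admissible solution. The voltage is regulated nonetheless.

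## IV. Numerical results

We report no new experiments, and only evaluate the above conditions with the data of [1]. There, $\gamma=3$ and $\lambda=4.5$, so $g\le g^\star$ allows a current ratio $i_+/i_-$ of about $1.54$. Taking the band between the reported steady-state currents gives the following values.

| Scenario in [1] | Band (A) | $g$ | Upper bound on $\Omega(g)$ | Largest $\gamma$ with $g\le g^\star$ |
|---|---|---|---|---|
| Reference changes | 4.05–7.11 | 4.28 | 0.29 | 1.76 |
| Load changes | 3.31–7.15 | 8.01 | 0.38 | 0.94 |

Both scenarios lie above the threshold, by a modest factor. The stack used in [1] also shows hysteresis, which P1 excludes, so these numbers are not a prediction of the measured estimates.

To test Assumption 1, take the nominal values $L=38.6\ \mu\mathrm H$, $C_{fc}=5.19$ mF, $r=8.3\ \mathrm{m}\Omega$, $G=94.2$ mS, $E=38.84$ V and $x_3^\star=48$ V. Consider any cell with $x_2^\star=6.4$ A whose local exponent lies in $[0.78,0.95]$ on $\mathcal I=[3,8]$ A. Then $g<13$ and $\Omega(g)<0.468$. Since $(E-V)/i$ is decreasing and exceeds $0.725$ at $8$ A, we may take $\rho=0.56$.

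With $d=0.25$ and $\kappa=0.15$, the two sides of (13) are approximately $3.07$ and $2.70$. Moreover, $k\approx0.371$ and

$$
M\approx\begin{bmatrix}0.170&-0.0073\\-0.0073&0.0034\end{bmatrix}>0 .
$$

Hence Proposition 2 covers all these cells, for all PI gains and every $\vartheta(0)\ge0.08$.

## V. Conclusions

For static decreasing cells, the estimator of the API-PBC preserves monotonicity under all current profiles in the band exactly when $\gamma\lambda\ln^2(i_+/i_-)\le g^\star$. At higher gains it does not drift, and its worst relative excursion grows like $\sqrt g/8$. Under Assumption 1, these bounds replace both the power-law hypothesis and the excitation hypothesis in the proof of voltage regulation along admissible solutions.

Proposition 1 uses nothing about the converter. It applies to any scalar slope estimator built from a first-order washout filter and a gradient law. We have not treated noise, hysteresis or input saturation. It also remains open whether every admissible solution achieves regulation when $g\le g^\star$ and Assumption 1 fails.

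## References

[1] C. A. Beltrán, R. Cisneros, D. Langarica-Córdoba, R. Ortega and L. H. Díaz-Saldierna, "Exploiting monotonicity to design an adaptive PI passivity-based controller for a fuel-cell system," arXiv:2406.05350, 2024.

[2] R. Cisneros, R. Ortega, C. A. Beltrán, D. Langarica-Córdoba and L. H. Díaz-Saldierna, "Output voltage regulation of a fuel cell/boost converter system: A PI-PBC approach," arXiv:2302.08697, 2023.

[3] M. Hernández-Gómez, R. Ortega, F. Lamnabhi-Lagarrigue and G. Escobar, "Adaptive PI stabilization of switched power converters," *IEEE Trans. Control Syst. Technol.*, vol. 18, no. 3, pp. 688–698, 2010.

[4] D. Zonetti, G. Bergna-Díaz, R. Ortega and N. Monshizadeh, "PID passivity-based droop control of power converters: Large-signal stability, robustness and performance," *Int. J. Robust Nonlinear Control*, vol. 32, pp. 1769–1795, 2022.

[5] C. Beltrán, A. Bobtsov, R. Ortega, D. Langarica-Córdoba, R. Cisneros and L. H. Díaz-Saldierna, "On-line parameter estimation of the polarization curve of a fuel cell with guaranteed convergence properties: Theoretical and experimental results," arXiv:2308.06588, 2023.

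[6] A. Astolfi, D. Karagiannis and R. Ortega, *Nonlinear and Adaptive Control with Applications*. Springer, 2008.

[7] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[8] S. Yitzhaki, "On using linear regressions in welfare economics," *J. Bus. Econ. Stat.*, vol. 14, no. 4, pp. 478–486, 1996.

[9] S. Aranovskiy, R. Ortega and R. Cisneros, "Robust PI passivity-based control of nonlinear systems: Application to port-Hamiltonian systems and temperature regulation," arXiv:1503.02935, 2015.

[10] I. Mareels and J. W. Polderman, *Adaptive Systems: An Introduction*. Birkhäuser, 1996.

[11] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, vol. 4, no. 3, pp. 419–420, 1962.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

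[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
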